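\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Kn}{\mathcal{K}}
\newcommand{\wh}{\widehat}

\title{\Large\textbf{A Short Proof of the Limit Theorem for A/B Testing\\ in a Reinforcement Learning Framework}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many online experiments a single system is switched between two treatments, and each treatment affects later outcomes. Shi, Wang, Luo, Zhu, Ye and Song built a sequential test for such experiments on sieve temporal difference learning. Their main theorem gives the joint normal limit of the interim statistics and a consistent covariance estimator, under Markov, alternating and adaptive designs, without undersmoothing. We derive it from one algebraic identity, one variance bound and the martingale central limit theorem, for all three designs at once. The argument allows $o(\sqrt T)$ basis functions. It also shows that the limit is the canonical one of group sequential analysis, even under the adaptive design. The printed statement needs two repairs, and we show that it is false if either is omitted. The conditional variance of the temporal difference error must be time-homogeneous, as the original proof assumes tacitly. The basis must also satisfy a mild condition, which holds for every dense sieve, including splines and wavelets.
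\end{abstract}

\section{Introduction}

A ride-sharing platform that compares two dispatching rules cannot split a city into independent units. It applies the rules in turn to the same market, and the rule used now changes where the drivers will be later. Shi et al.\ (2023) model such an experiment as a Markov decision process (MDP). They estimate the long-term effect by least-squares temporal difference learning with $q$ basis functions, and monitor the studentized estimate at $K$ interim analyses. The size and power of their test are deduced from their Theorem 1, which describes the joint limit of these $K$ statistics. We call their article \emph{the original paper} and use the numbering of its arXiv version.

A proof of that theorem has to overcome three difficulties. (i) With $T$ observations, the value function is approximated only to within $o(T^{-1/4})$, yet the bias of the effect estimate must be $o(T^{-1/2})$. (ii) The estimator inverts a nonsymmetric matrix of growing dimension, computed from one nonstationary trajectory. (iii) Treatments may be assigned deterministically or adaptively.

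The original proof perturbs a least-squares criterion to reach the efficient influence function, and then converts the result back to matrix form. It uses $\beta$-mixing, and it takes matrix concentration, convergence rates and variance consistency from arguments in Shi, Zhang, Lu and Song (2022). The three designs are treated in turn, with four auxiliary lemmas.

\subsection{Contributions}

First, we give a short self-contained proof. The estimator has the form $U^\top\wh\Sigma^{-1}\wh\eta$. For any vectors $\beta$ and $\theta$,
\begin{equation}\label{identity}
U^\top\wh\Sigma^{-1}\wh\eta=U^\top\beta+\theta^\top R_1+R_2^\top\wh\Sigma^{-1}R_1,
\qquad R_1=\wh\eta-\wh\Sigma\beta,\quad R_2=U-\wh\Sigma^\top\theta .
\end{equation}
We take $\beta$ and $\theta$ to be the two coefficient vectors supplied by the approximation hypothesis. A variance calculation shows that both residuals are $o_p(T^{-1/4})$. This makes the last term of \eqref{identity} negligible, and the same two bounds give the consistency of the covariance estimator. No mixing theory or concentration inequality is needed, and the design enters through a single lemma.

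Second, the proof gives more. The condition $q=o(\sqrt T/\log T)$ becomes $q=o(\sqrt T)$. The separate ergodicity assumptions and the original Condition C2(iii) are dropped. The limiting covariance turns out to have the canonical form under all three designs, although the original paper expected this to fail under the adaptive one.

Finally, we do not prove the theorem word for word as printed, because in that form it is false. Two repairs are needed.
\begin{itemize}
\item The printed Condition C3 concerns the variance at time $0$ only. The proof of the original Lemma 4 uses the same variance function at all times, and we state this explicitly.
\item The original Lemma 3 claims that the population version of $\wh\Sigma$ has a bounded inverse for every basis satisfying Condition C2. Its proof removes positive weights from an integrand that has no fixed sign, and both the lemma and the theorem can fail. We prove the bound for every dense sieve and every discount factor. This covers the spline and wavelet sieves, which are the ones for which the original paper verifies C2. For any other basis, our proof applies whenever the bound is true.
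\end{itemize}
The counterexamples are in Section \ref{sec:toy}.

\subsection{Related work}

We know of no proof of the theorem other than the original one. The closest result is that of Shi, Zhang, Lu and Song (2022), who prove asymptotic normality at a single analysis. They undersmooth, and they assume an eigenvalue condition that gives invertibility. Ganesaraman and Kosorok (2026) treat adaptively collected batches with an exactly linear value function, again assuming invertibility.

The ideas we combine are not new. That the bias of a series functional is a product of two approximation errors is due to Newey (1994); see also Newey and Robins (2018). Identity \eqref{identity} is known in numerical analysis as adjoint error correction (Pierce and Giles, 2000). The marginalized density ratio and its defining equation come from Liu et al.\ (2018) and Kallus and Uehara (2022). Uehara, Huang and Jiang (2020) observed that the temporal difference estimator is also a weighting estimator, whose weights solve the transposed system. Our variance bound uses Doeblin's contraction argument. Our invertibility proof joins the $L^2$ well-posedness of the Bellman equation (Chen and Qi, 2022; Wang, Qi and Wong, 2023) to the usual stability argument for projection methods (Kress, 2014).

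Efficient statistics are known to have independent increments in classical group sequential trials (Scharfstein, Tsiatis and Robins, 1997; Kim and Tsiatis, 2020). Our covariance formula is an instance of that principle. Example 2 adapts the familiar off-policy instability of temporal difference methods (Tsitsiklis and Van Roy, 1996; Kolter, 2011). Example 3 exploits the bias of adaptively sampled means (Nie et al., 2018); see Lin et al.\ (2023) for the interplay of adaptivity and dimension.

\subsection{Organization of the paper}

Section 2 sets up the model. Section 3 states the theorem and the examples, and Section 4 discusses consequences. Appendix A lists the conditions and Appendix B contains the whole proof. Appendix C, which the proof does not use, treats two extensions and verifies the examples.

\section{Problem formulation}

\subsection{Potential outcomes in an MDP}

At time $j\ge0$ we observe a state $S_j$ in a compact set $\mathbb S\subset\mathbb R^d$, a treatment $A_j\in\{0,1\}$ and an outcome $Y_j$. A treatment history $\bar a_j=(a_0,\dots,a_j)$ has a potential outcome $Y_j^*(\bar a_j)$ and a potential next state $S^*_{j+1}(\bar a_j)$. Let $W_j^*(\bar a_j)$ list the potential states and outcomes along $\bar a_j$, from $S_0$ up to $Y_j^*(\bar a_j)$. Let $W^*$ collect these over all histories. The model consists of four assumptions.

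\medskip
\noindent(CA) $S_{j+1}=S^*_{j+1}(\bar A_j)$ and $Y_j=Y^*_j(\bar A_j)$.

\noindent(SRA) $A_j$ is independent of $W^*$ given $S_j$ and $\{S_i,A_i,Y_i\}_{i<j}$.

\noindent(MA) Given $W_j^*(\bar a_j)$, the state $S^*_{j+1}(\bar a_j)$ has law $\mathcal P(\cdot\,;a_j,S_j^*(\bar a_{j-1}))$.

\noindent(CMIA) $\E\{Y_j^*(\bar a_j)\mid S_j^*(\bar a_{j-1}),W^*_{j-1}(\bar a_{j-1})\}=r(a_j,S_j^*(\bar a_{j-1}))$.
\medskip

Outcomes are uniformly bounded throughout. Fix $0<\gamma<1$ and a distribution $\mathbb G$ with a bounded density on $\mathbb S$. For a function $f$ on $\mathbb X=\{0,1\}\times\mathbb S$, write
\[
G(f)=\int\{f(1,s)-f(0,s)\}\,\mathbb G(ds).
\]
The value function and the average treatment effect (ATE) are
\[
V(a,s)=\sum_{j\ge0}\gamma^j\,\E\{Y_j^*(a,\dots,a)\mid S_0=s\},\qquad \tau_0=G(V).
\]
The null hypothesis is $H_0:\tau_0\le0$.

\subsection{Identifiability of ATE}

Let $X_j=(A_j,S_j)$, and let $\F_j$ be generated by $X_j$ and $\{X_i,Y_i\}_{i<j}$. Put
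\[
Pf(a,s)=\int f(a,s')\,\mathcal P(ds';a,s),\qquad
\Delta_jf=f(A_j,S_j)-\gamma f(A_j,S_{j+1}).
\]
The temporal difference error is $\varepsilon_j=Y_j-\Delta_jV$.

\begin{lemma}\label{lem:id}
Given $\F_j$ and $Y_j$, the state $S_{j+1}$ has law $\mathcal P(\cdot\,;X_j)$. The errors $\varepsilon_j$ are uniformly bounded and $\F_{j+1}$-measurable, and $\E(\varepsilon_j\mid\F_j)=0$.
\end{lemma}

\section{Testing procedure}

\subsection{An overview of the test}

Analyses take place at times $T_1<\dots<T_K=T$, where $K$ is fixed and $T_k/T\to c_k$ with $0<c_1<\dots<c_K=1$. Set $T_0=0$. We write $\En_k$ for the average over $0\le j<T_k$. Inside such an average, a function $h$ on $\mathbb X$ stands for $h(X_j)$, and the index $j$ is suppressed.

Let $\Psi$ be a vector of $q$ basis functions on $\mathbb S$, which may depend on $T$. Put $\xi(a,s)=((1-a)\Psi(s)^\top,a\Psi(s)^\top)^\top$ and $U=G(\xi)$. The estimators of the original paper are
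\[
\wh\Sigma_k=\En_k\{\xi(\Delta\xi)^\top\},\qquad
\wh\eta_k=\En_k(\xi Y),\qquad
\wh V_k=\xi^\top\wh\Sigma_k^{-1}\wh\eta_k,\qquad
\wh\tau_k=U^\top\wh\Sigma_k^{-1}\wh\eta_k .
\]
With $\wh\Omega_k=\En_k\{\xi\xi^\top(Y-\Delta\wh V_k)^2\}$, define for $k\le l$
\[
\wh\Gamma_{kl}=U^\top\wh\Sigma_k^{-1}\wh\Omega_k\wh\Sigma_l^{-\top}U,\qquad
\wh\sigma_k^2=\wh\Gamma_{kk},\qquad
Z_k=\frac{\sqrt{T_k}\,\wh\tau_k}{\wh\sigma_k},\qquad
\wh\Xi_{kl}=\sqrt{\frac{T_k}{T_l}}\,\frac{\wh\Gamma_{kl}}{\wh\sigma_k\wh\sigma_l}.
\]

\subsection{Asymptotic properties under the three designs}

Let $b_j(a|S_j)$ be the probability that $A_j=a$, given everything observed before $A_j$.

\medskip
\noindent\textbf{D1} (Markov). $b_j=b^{(0)}$ for a fixed policy bounded away from $0$ and $1$.

\noindent\textbf{D2} (alternating). $A_j=0$ for even $j$ and $A_j=1$ for odd $j$.

\noindent\textbf{D3} (adaptive). $b_j=b^{(k)}$ for $T_k\le j<T_{k+1}$. The policy $b^{(0)}$ is fixed, $b^{(k)}$ is determined by $\{X_i,Y_i\}_{i<T_k}$, and all are uniformly bounded away from $0$ and $1$.
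\medskip

Conditions C1--C4 are stated in Appendix A. Condition C1 bounds the transition density and asks adaptive policies to converge. Condition C2 asks the basis to approximate the value function and a density ratio at rate $o(T^{-1/4})$. Both are contained in the original conditions of the same names. Conditions C3 and C4 carry the two repairs.

\begin{thm}[Limiting distributions]\label{thm}
Assume CA, SRA, MA, CMIA and C1--C4. Suppose that the outcomes and the density of $S_0$ are bounded and that $q=o(\sqrt T)$. Under each of D1, D2 and D3, $\wh\sigma_k$ converges in probability to a constant $\sigma_k>0$. Put $\mathcal I_k=c_k/\sigma_k^2$ and $\Xi_{kl}=\Xi_{lk}=\sqrt{\mathcal I_k/\mathcal I_l}$ for $k\le l$. Then
\begin{itemize}
\item $(Z_k-\sqrt{T_k}\,\tau_0/\wh\sigma_k)_{1\le k\le K}$ converges in distribution to $N(0,\Xi)$;
\item the asymptotic means $\sqrt{T_k}\,\tau_0/\wh\sigma_k$ are non-positive under $H_0$;
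\item $\wh\Xi_{kl}\to\Xi_{kl}$ in probability for all $k\le l$.
\end{itemize}
\end{thm}

The first assertion is the form of joint asymptotic normality that the original paper uses to derive size and power.

\subsection{Toy examples}\label{sec:toy}

In these examples the treatment has no effect and $\tau_0=0$. The outcomes are independent of the states, and both $\mathbb G$ and the law of $S_0$ are uniform. A \emph{sign} is a variable equal to $\pm1$ with equal probabilities. Examples 1 and 2 satisfy every printed hypothesis of the original theorem, which would make $Z_1$ asymptotically normal with variance $\wh\Xi_{11}=1$.

\medskip
\noindent\textbf{Example 1} (C3 at time $0$ only). The states are i.i.d.\ on $[0,1]$, and the design is D1 with $b^{(0)}=1/2$. The basis is the orthonormal histogram basis on $q$ equal cells, where $q\to\infty$ and $q=o(\sqrt T/\log T)$. Let $Y_0$ be a sign and $Y_j=0$ for $j\ge1$. Then $|Z_1|\to1$ in probability.

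\medskip
\noindent\textbf{Example 2} (C4 omitted). Let $\mathbb S=[-2,2]$ and $\gamma=9/10$. The transition density is $11/24$ if $s$ and $s'$ lie on the same side of $0$, and $1/24$ otherwise. The outcomes are i.i.d.\ signs. The design is D1, with $b^{(0)}(1|s)=9/10$ for $|s|\le1$ and $1/10$ for $|s|>1$. Let $q\ge3$ be odd. The basis consists of
\[
\psi(s)=\operatorname{sgn}(s)\{1+2\,\mathbb I(|s|>1)\}
\]
and the normalized indicators that $|s|$ lies in each of $q-1$ equal cells of $[0,2]$. If $q$ is fixed or grows slowly enough, every subsequential limit law of $Z_1$ has second moment less than $1$.

\medskip
The last example concerns the reading of C2 under D3, where the density ratio is random. We take the approximating coefficients in C2 to be nonrandom. They cannot be allowed to depend freely on the data.

\medskip
\noindent\textbf{Example 3} (random coefficients in C2). Take the states and basis of Example 1, with i.i.d.\ signs as outcomes. Let $K=2$, $T_1=T/2$ and $b^{(0)}=1/2$. Let $N_i$ be the sum of the first-stage outcomes in cell $i$, and let $\zeta=\operatorname{sgn}(N_i)$ on that cell. Use $b^{(1)}(1|s)=1/2-2q^{-1/2}\zeta(s)$. The density ratio lies exactly in the span of the basis, but $Z_2$ converges in distribution to $N(2/\sqrt\pi,1)$.

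\section{Discussion}

\subsection{Stopping boundaries}

The matrix $\Xi$ is the covariance of the canonical joint distribution (Jennison and Turnbull, 1999). Thus the classical numerical recursion for $\alpha$-spending boundaries applies in the limit under all three designs, with information levels proportional to $T_k/\wh\sigma_k^2$. The reason appears in \eqref{cov} below: the sampling density at analysis $k$ cancels against the denominator of the $k$th density ratio.

\subsection{Other bases and other adaptive policies}

Condition C4 is used only to bound an inverse matrix. If the basis is fixed, or its spans are nested, C4 can be deleted for all but finitely many $\gamma$. The coefficients in C2 may also be random, provided they lie within $o_p(q^{-1/2})$ of nonrandom vectors. Example 3 shows that $O_p(q^{-1/2})$ is not enough. For $\epsilon$-greedy designs, the random and nonrandom readings of C2 agree. These claims are proved in Appendix C.

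\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Ganesaraman, A. and Kosorok, M. R. (2026). Online V-learning with adaptive longitudinal data. arXiv:2611.32947.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Jennison, C. and Turnbull, B. W. (1999). \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman and Hall/CRC.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} arXiv:1909.05850.

Kim, K. and Tsiatis, A. A. (2020). Independent increments in group sequential tests: a review. \emph{SORT} 44, 223--264.

Kolter, J. Z. (2011). The fixed points of off-policy TD. \emph{NeurIPS}.

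Kress, R. (2014). \emph{Linear Integral Equations}, 3rd ed. Springer.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. \emph{NeurIPS}.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}.

Pierce, N. A. and Giles, M. B. (2000). Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Rev.} 42, 247--264.

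Scharfstein, D. O., Tsiatis, A. A. and Robins, J. M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{J. Amer. Statist. Assoc.} 92, 1342--1350.

Shi, C., Wang, X., Luo, S., Zhu, H., Ye, J. and Song, R. (2023). Dynamic causal effects evaluation in A/B testing with a reinforcement learning framework. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2022.2027776. arXiv:2002.01711.

Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. \emph{J. R. Stat. Soc. B}. arXiv:2001.04515.

Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. \emph{Mach. Learn.} 22, 59--94.

Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}. arXiv:1910.12809.

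Wang, J., Qi, Z. and Wong, R. K. W. (2023). Projected state-action balancing weights for offline reinforcement learning. \emph{Ann. Statist.} arXiv:2109.04640.
\par\endgroup

\appendix

\section{Technical conditions}

Integrals over $\mathbb X$ use counting measure times Lebesgue measure, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $L^1$ and $L^2$ norms. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|f\|_\infty=\sup_x\|f(x)\|$. Let $\Hs=\{\xi^\top\beta:\beta\in\mathbb R^{2q}\}$. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. We always take $T$ large.

\medskip
\noindent\textbf{C1.} (i) $\mathcal P(\cdot\,;x)$ has a density $p(\cdot\,;x)$ with $c\le p\le C$. (ii) Under D3, there is a fixed policy $b^*$ with $\|b^{(k)}-b^*\|_\infty=o_p(1)$ for $1\le k<K$.
\medskip

To define the density ratio, divide time into \emph{blocks}. Under D3 the blocks are the stages $[T_k,T_{k+1})$. Under D1 and D2 there is the single block $[0,T)$. Let $p_j$ be the density of $S_j$ given all data from earlier blocks. Let $g_j(a,\cdot)$ be the density of the state after $j$ steps of treatment $a$, starting from $\mathbb G$. Define
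\[
m_k(a,s)=\frac1{T_k}\sum_{j<T_k}b_j(a|s)p_j(s),\qquad
\lambda(a,s)=(2a-1)\sum_{j\ge0}\gamma^jg_j(a,s),\qquad
w_k=\frac{\lambda}{m_k}.
\]
Since $g_0\le C$ and $c\le g_j\le C$ for $j\ge1$, we have $c\le|\lambda|\le C$.

\medskip
\noindent\textbf{C2.} (i) There are nonrandom vectors $\beta^*,\theta_1,\dots,\theta_K$ with
\[
\|\xi^\top\beta^*-V\|_\infty=o(T^{-1/4}),\qquad \|\xi^\top\theta_k-w_k\|_\infty=o_p(T^{-1/4}).
\]
(ii) The eigenvalues of $\int\Psi\Psi^\top ds$ lie in $[c,C]$, and $\|\Psi\|_\infty\le C\sqrt q$.

\medskip
\noindent\textbf{Remark.} The original ratio $\omega_{T_k}(a;a,s)$ is $(1-\gamma)(2a-1)w_k(a,s)$. As in the original proofs, its numerator starts from $\mathbb G$, and the conditioning under D3 includes past outcomes. The original condition is imposed for $T_1\le t<T$. It extends to $t=T$ because one more observation changes the ratio by $O(1/T)$.

\medskip
\noindent\textbf{C3.} $\E(\varepsilon_j^2\mid\F_j)=v(X_j)$ for every $j$, where $\inf v>0$.

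\medskip
\noindent\textbf{C4.} For each $a$ and almost every $s'$, the $L^2$ distance from the function $s\mapsto p(s';a,s)$ to the span of $\Psi$ tends to $0$.

\medskip
\noindent\textbf{Remark.} C4 asks for no rate and no smoothness. It holds for every $p$ satisfying C1 if the sieve is \emph{dense}, meaning that the distance from each fixed $L^2$ function to the span tends to $0$. Tensor-product splines with vanishing mesh and wavelets with growing resolution are dense.

\section{Technical proofs}

\subsection{Proof of Lemma \ref{lem:id}}

Fix $\bar a_j$ and let $H=(W^*_{j-1}(\bar a_{j-1}),S_j^*(\bar a_{j-1}))$. Let $i\le j$. By CA, on the event $\bar A_{i-1}=\bar a_{i-1}$ the states and outcomes observed before $A_i$ are components of $H$. By SRA, $\Pr(A_i=a_i\mid W^*,\bar A_{i-1}=\bar a_{i-1})$ is therefore a function of $H$. Multiplying over $i\le j$ shows that the event $\bar A_j=\bar a_j$ is independent of $W^*$ given $H$.

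On this event, the law of $(Y_j,S_{j+1})$ given $\F_j$ is thus the law of $(Y_j^*(\bar a_j),S^*_{j+1}(\bar a_j))$ given $H$. Now MA gives the first claim, and CMIA gives $\E(Y_j\mid\F_j)=r(X_j)$. For constant histories, MA and CMIA give $V=\sum_j\gamma^jP^jr$. So $V$ is bounded, and $\E(\varepsilon_j\mid\F_j)=(r+\gamma PV-V)(X_j)=0$. \qed

\subsection{Proof of Theorem \ref{thm}}

For scalar or vector functions $h$ and $f$ on $\mathbb X$, define
\[
\wh B_k(h,f)=\En_k\{h(\Delta f)^\top\},\qquad B_k(h,f)=\int m_k\,h\,(f-\gamma Pf)^\top .
\]
Then $\wh\Sigma_k=\wh B_k(\xi,\xi)$, and we put $\Sigma_k=B_k(\xi,\xi)$. We need two lemmas, proved in Sections B.3 and B.4.

\begin{lemma}\label{lem:avg}
(i) We have $c\le m_k\le C$, and $\|m_k-m_k^*\|_\infty=o_p(1)$ for a nonrandom function $m_k^*$ that does not depend on $T$.

(ii) Let $F$ be a nonrandom function on $\mathbb X\times\mathbb S$ with values in a Euclidean space. Both $F$ and the space may depend on $T$. Then
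\[
\Big\|\frac1{T_k}\sum_{j<T_k}F(X_j,S_{j+1})-\iint F(x,s')\,p(s';x)\,m_k(x)\,ds'dx\Big\|=O_p(T^{-1/2}\|F\|_\infty).
\]
\end{lemma}

\begin{lemma}\label{lem:inv}
$\|\Sigma_k^{-1}\|=O_p(1)$.
\end{lemma}

We drop the index $k$ when only one analysis is involved. For nonrandom $h$ and $f$,
\begin{equation}\label{noise}
\|(\wh B-B)(h,f)\|=O_p(T^{-1/2}\|h\|_\infty\|f\|_\infty),\qquad
\|\En(h\varepsilon)\|=O_p(T^{-1/2}\|h\|_\infty).
\end{equation}
The first bound is Lemma \ref{lem:avg}(ii) with the Frobenius norm. The second holds because martingale differences are orthogonal. Since $\|\xi\|_\infty\le C\sqrt q=o(T^{1/4})$, we get $\|\wh\Sigma-\Sigma\|=o_p(1)$. Hence $\|\wh\Sigma^{-1}\|=O_p(1)$ by Lemma \ref{lem:inv}.

Next, $\|Pf\|_\infty\le C\|f\|_2$ by C1, and $\|\xi^\top\beta\|_2\le C\|\beta\|$ by C2(ii). So for all scalar $h$ and $f$,
\begin{equation}\label{bias}
|B(h,f)|\le C\|h\|_2\|f\|_2,\qquad \|B(\xi,f)\|\le C\|f\|_2,\qquad \|B(h,\xi)\|\le C\|h\|_2 .
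\end{equation}
Finally, for bounded $f$, a telescoping sum gives
\begin{equation}\label{dual}
B(w,f)=\int\lambda\,(f-\gamma Pf)^\top=\sum_{j\ge0}\gamma^jG(P^jf-\gamma P^{j+1}f)^\top=G(f)^\top .
\end{equation}

\textbf{Part 1: linear expansion.} Put $e=\xi^\top\beta^*-V$, $h=\xi^\top\theta$ and $w^*=\lambda/m^*$. These functions are nonrandom. By C2(i) and Lemma \ref{lem:avg}(i), $\|h-w^*\|_\infty\to0$, so $h$ is uniformly bounded. By \eqref{noise} and \eqref{dual}, for nonrandom $f$,
\begin{equation}\label{key}
G(f)^\top-\wh B(h,f)=B(w-h,f)+O_p(T^{-1/2}\|f\|_\infty).
\end{equation}
Consider the residuals in \eqref{identity}, with $\beta=\beta^*$, together with one scalar remainder. We claim that
\begin{align*}
R_1&=\En(\xi\varepsilon)-\wh B(\xi,e)=o_p(T^{-1/4}),\\
R_2^\top&=G(\xi)^\top-\wh B(h,\xi)=o_p(T^{-1/4}),\\
R_3&:=G(e)-\wh B(h,e)=o_p(T^{-1/2}).
\end{align*}
Indeed, each of $\|e\|_\infty$, $\|w-h\|_\infty$ and $T^{-1/2}\|\xi\|_\infty$ is $o_p(T^{-1/4})$. The first line then follows from \eqref{noise} and \eqref{bias}, and the other two from \eqref{key} and \eqref{bias}.

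Since $U^\top\beta^*=\tau_0+G(e)$ and $\theta^\top R_1=\En(h\varepsilon)-\wh B(h,e)$, identity \eqref{identity} reads
\begin{equation}\label{expand}
\wh\tau-\tau_0=\En(h\varepsilon)+R_3+R_2^\top\wh\Sigma^{-1}R_1=\En(h\varepsilon)+o_p(T^{-1/2}).
\end{equation}
Applying \eqref{noise} to $h-w^*$, we conclude that
\begin{equation}\label{linear}
\sqrt{T_k}\,(\wh\tau_k-\tau_0)=T_k^{-1/2}\sum_{j<T_k}w_k^*(X_j)\varepsilon_j+o_p(1).
\end{equation}

\textbf{Part 2: the covariance estimator.} Let $\wh h=\xi^\top\wh\Sigma^{-\top}U$. The definitions of $R_1$ and $R_2$ give
\begin{equation}\label{fits}
\wh V=V+e+\xi^\top\wh\Sigma^{-1}R_1,\qquad \wh h=h+\xi^\top\wh\Sigma^{-\top}R_2 .
\end{equation}
In each formula the last term is uniformly $o(T^{1/4})\,o_p(T^{-1/4})$. So $\|\wh V-V\|_\infty$ and $\|\wh h-w^*\|_\infty$ are $o_p(1)$. Hence, for $k\le l$,
\[
\wh\Gamma_{kl}=\En_k\{\wh h_k\wh h_l\,(Y-\Delta\wh V_k)^2\}=\En_k(w_k^*w_l^*\varepsilon^2)+o_p(1).
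\]
By C3, the variables $\varepsilon_j^2-v(X_j)$ are bounded martingale differences, so replacing $\varepsilon^2$ by $v$ changes the last average by $o_p(1)$. Lemma \ref{lem:avg} and the relation $m_k^*w_k^*=\lambda$ now give
\begin{equation}\label{cov}
\En_k(w_k^*w_l^*\varepsilon^2)\ \stackrel{P}{\to}\ \int m_k^*w_k^*w_l^*v=\int\frac{\lambda^2v}{m_l^*}=:\sigma_l^2>0 .
\end{equation}
Thus $\wh\sigma_k\to\sigma_k$ and $\wh\Xi_{kl}\to\sqrt{c_k/c_l}\,\sigma_l/\sigma_k=\Xi_{kl}$ in probability.

\medskip
\textbf{Part 3: joint normality.} We use the martingale central limit theorem in the following form (McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2). If martingale differences $D_{T,j}$, $j<T$, satisfy $|D_{T,j}|\le CT^{-1/2}$, and $\sum_jD_{T,j}^2$ tends in probability to a constant $s^2$, then $\sum_jD_{T,j}$ tends in distribution to $N(0,s^2)$.

For $u\in\mathbb R^K$, take
\[
D_{T,j}=\varepsilon_j\sum_{k=1}^K\frac{u_k\,w_k^*(X_j)}{\sigma_k\sqrt{T_k}}\,\mathbb I(j<T_k).
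\]
By \eqref{cov}, $\sum_jD_{T,j}^2\to u^\top\Xi u$ in probability. The first assertion follows from \eqref{linear}, the Cram\'er--Wold device and Slutsky's lemma. The second holds because $\tau_0\le0$ under $H_0$. \qed

\subsection{Proof of Lemma \ref{lem:avg}}

We have $p_0\le C$ and, by Lemma \ref{lem:id}, $c\le p_j\le C$ for $j\ge1$. In every design, $b_j(a|\cdot)\ge c$ for at least one of any two consecutive times. Hence $c\le m_k\le C$.

Fix a block, starting at time $j_0$, and condition on the earlier blocks. The states then form a Markov chain with transition densities $\Kn_j(s,s')=\sum_ab_j(a|s)p(s';a,s)\ge c$. Let $\nu$ and $\nu'$ be probability densities. As $\nu-\nu'$ integrates to zero, subtracting $c$ from $\Kn_j$ leaves $(\nu-\nu')\Kn_j$ unchanged. Therefore
\begin{equation}\label{doeblin}
\|(\nu-\nu')\Kn_j\|_1\le\rho\,\|\nu-\nu'\|_1,\qquad \rho=1-c\operatorname{vol}(\mathbb S)<1 .
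\end{equation}

To prove (ii), let $F_j$ be $F(X_j,S_{j+1})$ minus its mean under this conditioning. Let $i<j$ lie in the block. By \eqref{doeblin}, the conditional mean of $F_j$ given the data up to $S_{i+1}$ has norm at most $2\rho^{j-i-1}\|F\|_\infty$. Hence $|\E\langle F_i,F_j\rangle|\le4\rho^{j-i-1}\|F\|_\infty^2$. The sum of the $F_j$ over any part of the block thus has second moment at most $CT\|F\|_\infty^2$. There are at most $K$ blocks, and the subtracted means average to the integral in (ii).

To finish (i), let $b_j^*$ and $\Kn_j^*$ be obtained by replacing each adaptive policy $b^{(k)}$, $k\ge1$, with $b^*$. Then $\delta=\max_j\|b_j-b_j^*\|_\infty=o_p(1)$. Within a block, $\Kn_j^*$ depends only on the parity of $j$, and it satisfies \eqref{doeblin}. The fixed point of the two-step contraction gives densities $\pi_j$, depending only on the block and the parity, with $\pi_{j+1}=\pi_j\Kn_j^*$ inside the block. Now
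\[
p_{j+1}-\pi_{j+1}=(p_j-\pi_j)\Kn_j+\pi_j(\Kn_j-\Kn_j^*).
\]
The right side has $L^1$ norm at most $\rho\|p_j-\pi_j\|_1+2\delta$, and supremum norm at most $C(\|p_j-\pi_j\|_1+\delta)$. Iterating gives $\|p_{j+1}-\pi_{j+1}\|_\infty\le C(\rho^{j-j_0}+\delta)$. Consequently
\begin{equation}\label{mk}
\Big\|m_k-\frac1{T_k}\sum_{j<T_k}b_j^*\pi_j\Big\|_\infty\le C(T^{-1}+\delta).
\end{equation}
The average in \eqref{mk} is a combination of at most $2K$ fixed bounded functions with convergent nonrandom weights. Its limit is $m_k^*$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}

Let $f=\xi^\top\beta\ne0$ and $u=f-\gamma Pf$. Then $f=\sum_{j\ge0}\gamma^jP^ju$, and $\|P^ju\|_\infty\le\|Pu\|_\infty\le C\|u\|_2$ for $j\ge1$. So $\|f\|_2\le C\|u\|_2$.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb X)$ onto $\Hs$, and let $\kappa(a,s')$ be the distance in C4. Since $Pf(a,\cdot)=\int f(a,s')p(s';a,\cdot)\,ds'$, the Minkowski and Cauchy--Schwarz inequalities give $\|(I-\Pi)Pf\|_2\le\|\kappa\|_2\|f\|_2$. By bounded convergence, $\|\kappa\|_2\to0$.

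Write $\Pi u=\xi^\top\alpha$, so that $\|\alpha\|\le C\|u\|_2$ by C2(ii). As $\Pi u=u+\gamma(I-\Pi)Pf$,
\[
\alpha^\top\Sigma_k\beta=\int m_k\,u\,\Pi u\ \ge\ c\|u\|_2^2-C\|\kappa\|_2\|u\|_2^2\ \ge\ \tfrac c2\|u\|_2^2 .
\]
Hence $\|\Sigma_k\beta\|\ge c\|u\|_2$. Since $\|\beta\|\le C\|f\|_2\le C\|u\|_2$, the lemma follows. \qed

\section{Extensions and examples}

\subsection{Fixed or nested bases}

Suppose that $\Hs$ is nondecreasing in $T$, and drop C4. Work in $L^2(m_k^*)$, with norm $\|\cdot\|_*$. The projections $\Pi_T$ onto $\Hs$ converge strongly to a projection $\Pi_\infty$. The operator $P$ has a bounded kernel and so is compact. Hence $\Pi_TP\to\Pi_\infty P$ in operator norm.

The compact operator $\Pi_\infty P$ has finitely many eigenvalues in $(1,\infty)$. Suppose $1/\gamma$ is not one of them. For $f\in\Hs$, the function $h=f-\gamma\Pi_TPf\in\Hs$ then satisfies $\|h\|_*\ge c\|f\|_*$. By Lemma \ref{lem:avg}(i), $B_k(h,f)=\|h\|_*^2+o_p(1)\|h\|_*\|f\|_*$, uniformly in $f$. This gives Lemma \ref{lem:inv}, and hence Theorem \ref{thm}. The finite set of excluded $\gamma$ depends only on $p$, the bases and the limiting design.

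\subsection{Random coefficients}\label{app:random}

Let $\theta$ in C2(i) be random, with $\|\theta-\theta^\circ\|=O_p(q^{-1/2})$ for a nonrandom $\theta^\circ$. Then $h^\circ=\xi^\top\theta^\circ$ is uniformly bounded, and by \eqref{noise}
\[
(\wh B-B)(h-h^\circ,f)=(\theta-\theta^\circ)^\top(\wh B-B)(\xi,f)=O_p(T^{-1/2}\|f\|_\infty).
\]
So \eqref{key}, \eqref{expand} and Part 2 remain valid. If $\|\theta-\theta^\circ\|=o_p(q^{-1/2})$, then also $\En\{(h-h^\circ)\varepsilon\}=o_p(T^{-1/2})$ and $\|h^\circ-w^*\|_\infty\to0$. This gives \eqref{linear} and the theorem.

An $\epsilon$-greedy policy with fixed $\epsilon$ takes only the values $\epsilon/2$ and $1-\epsilon/2$. So C1(ii) forces $\delta=0$ with probability tending to one. By \eqref{mk}, $w_k$ is then within $O_p(1/T)$ of a nonrandom function. If random coefficients satisfy C2(i), so do nonrandom ones.

\subsection{Verification of the examples}

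In all three examples $V=0$ and $\varepsilon_j=Y_j$, and we take $\beta^*=0$. The original ergodicity conditions hold by \eqref{doeblin}, with uniform stationary law. The original Condition C2(iii), that $\|\int\Psi\,d\mathbb G\|$ stays away from zero, holds because the span contains the constants. In Examples 1 and 2,
\[
w(a,s)=\frac{2a-1}{(1-\gamma)\,b^{(0)}(a|s)}
\]
belongs to $\Hs$, so C2(i) holds with no error.

\medskip
\textbf{Example 1.} Here $R_1=\xi(X_0)Y_0/T_1$. The bounds on $\wh\Sigma^{-1}$ and $R_2$ did not use C3. So \eqref{fits} gives $\|\wh V\|_\infty=O_p(q/T)=o_p(T^{-1/2})$, and $|\wh h|\to2/(1-\gamma)$ uniformly in probability. It follows that $T_1\wh\tau=\wh h(X_0)Y_0$ and $T_1\wh\sigma^2=\wh h(X_0)^2+o_p(1)$. Hence $|Z_1|\to1$.

\medskip
\textbf{Example 2.} Let $\phi(a,s)=a\psi(s)$. Then $\gamma P\phi(1,s)=\frac32\operatorname{sgn}(s)$, so
\[
B(\phi,\phi)=\tfrac12\big\{\tfrac9{10}\cdot1\cdot(1-\tfrac32)+\tfrac1{10}\cdot3\cdot(3-\tfrac32)\big\}=0 .
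\]
The same calculation for $(1-a)\psi(s)$ gives $2$. The form $B$ vanishes between functions of opposite parity and between different treatments. It is nondegenerate on the even part of $\Hs$, because $I-\gamma P$ maps that part injectively into itself. Listing $\phi$ first, we get $\Sigma=\operatorname{diag}(0,M)$ with $M$ invertible. This already contradicts the original Lemma 3.

Fix $q$ and put $\alpha=\wh B(\phi,\phi)$. By the central limit theorem for finite irreducible Markov chains, $\sqrt{T_1}\alpha$ has a centred normal limit. Its variance is positive: given the states the treatments are independent with variance $9/100$, and $|\psi(s)-\gamma\psi(s')|\ge1/10$. Likewise $\sqrt{T_1}\,\En(\phi Y)$ has a nondegenerate normal limit. So $\vartheta=\En(\phi Y)/\alpha$ and $1/\vartheta$ are both $O_p(1)$.

By \eqref{noise}, $\wh\Sigma-\Sigma$, $R_1$ and $R_2$ are $O_p(T^{-1/2})$. Block inversion gives $\wh\Sigma^{-1}=\operatorname{diag}(1/\alpha,0)+O_p(1)$. Since $G(\phi)=0$, \eqref{fits} yields
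\[
\wh V=\vartheta\phi+o_p(1),\qquad \wh h=\tilde h+o_p(1),\qquad\text{where }\tilde h=w-\phi\,\wh B(w,\phi)/\alpha .
\]
Substitute these in $\wh\tau=\En(\wh hY)$ and $\wh\sigma^2=\En\{\wh h^2(Y-\Delta\wh V)^2\}$. The average of $Y$ against any fixed bounded function of $(X_j,S_{j+1})$ is $O_p(T^{-1/2})$, so
\begin{equation}\label{bad}
Z_1=\frac{N}{\sqrt{1+L}}+o_p(1),\qquad
N=\frac{\sqrt{T_1}\,\En(\tilde hY)}{\{\En(\tilde h^2)\}^{1/2}},\qquad
L=\vartheta^2\,\frac{\En\{\tilde h^2(\Delta\phi)^2\}}{\En(\tilde h^2)} .
\end{equation}
Set $N=0$ and $L=1$ on the event, of vanishing probability, where they are undefined. The function $\tilde h$ does not involve the outcomes, so $\E N^2\le1$. As $w$ is even and $\phi$ is odd,
\[
100\,\En\{\tilde h^2(\Delta\phi)^2\}\ \ge\ \En(A\tilde h^2)\ \ge\ \En(Aw^2)+o_p(1).
\]
Hence $1/L=O_p(1)$. In any subsequential limit, $N$ is therefore multiplied by a factor that is almost surely less than $1$, and the second moment is less than $1$. Neither $N$ nor $L$ depends on $q$. A diagonal argument thus extends \eqref{bad} to $q\to\infty$ slowly enough.

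\medskip
\textbf{Example 3.} Here $m_2(a,s)=\frac12-(2a-1)q^{-1/2}\zeta(s)$ and $m_2^*=\frac12$. So $\sigma_2=2/(1-\gamma)$, both $w_2$ and $w_2^*$ lie in $\Hs$, and
\[
w_2=w_2^*+2\sigma_2q^{-1/2}\zeta+\xi^\top\theta',\qquad\|\theta'\|=O(1/q).
\]
By Section \ref{app:random}, \eqref{expand} holds with $h=w_2$, and $\wh\sigma_2\to\sigma_2$. The term $\xi^\top\theta'$ and the second-stage terms involving $\zeta$ each contribute $O_p(q^{-1/2})$ to $Z_2$. Therefore
\[
Z_2=\frac{\sqrt T\,\En_2(w_2^*Y)}{\sigma_2}+\frac2{\sqrt{qT}}\sum_{i=1}^q|N_i|+o_p(1).
\]
The first term tends to $N(0,1)$. The $N_i$ are identically distributed and asymptotically normal with variance $T/(2q)$, so $\E|N_i|\sim\sqrt{T/(\pi q)}$. Changing one observation changes $\sum_i|N_i|$ by at most $2$, so this sum has variance $O(T)$ by the Efron--Stein inequality. The second term thus tends to $2/\sqrt\pi$ in probability.

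\end{document}
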